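# The Exact Bias of Q-Learning for the Whittle Index, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Whittle indices of restless bandits are commonly learned by a two-timescale scheme: Q-learning runs with step-size $\alpha_k$, and the index estimate moves with step-size $\beta_k\ll\alpha_k$. The exact convergence rate of this scheme has been open. We determine it for polynomial step-sizes and Markovian sampling, under both the discounted and the average-reward criterion. The error divided by $\sqrt{\alpha_k}$ converges almost surely to a deterministic constant. Outside degenerate cases this constant is nonzero, its sign is decided by two return times, and averaging does not improve the rate. The cause is that an index is defined by a tie, which places the equilibrium on a kink of the Bellman operator. We then show that deleting one maximum from the update removes this bias. The averaged estimate becomes asymptotically normal at rate $1/\sqrt k$, and its variance matches the local asymptotic minimax lower bound.

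## 1 Introduction

An arm of a restless bandit is a Markov decision process with a finite state space $\mathcal S$, a passive action $0$ and an active action $1$. The Whittle index $\lambda^*$ of a state $s$ is the subsidy for passivity at which both actions are equally good in $s$ [21]. When the model is unknown, Avrachenkov and Borkar [1] and Robledo et al. [18] estimate it by a two-timescale stochastic approximation (TTSA) of the form

$$
\begin{aligned}
Q_{k+1}(z)&=Q_k(z)+\alpha_kg_k(z)I_k(z)\big[R_k(z)+\lambda_k\mathbf e(z)+\gamma\,VQ_k(S_k(z))-fQ_k-Q_k(z)\big],\\
\lambda_{k+1}&=\lambda_k+\beta_k\big[Q_k(s,1)-Q_k(s,0)\big].
\end{aligned}\tag{1}
$$

Here $z=(i,u)$ ranges over $\mathcal Z=\mathcal S\times\{0,1\}$, $\mathbf e(i,u)=1-u$, and $VQ(j)=\max_uQ(j,u)$. The indicator $I_k(z)$ equals one when $z$ is sampled, in which case $R_k(z)$ and $S_k(z)$ are the reward and the next state. The gain $g_k$, the discount $\gamma$ and the linear form $f$ are specified in Section 3. We call (1) *Whittle Q-learning* (WQL).

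The usual analysis [2] freezes $\lambda$ and replaces $Q_k$ by the optimal Q-function $Q_\lambda$. The slow variable then follows $\dot\lambda=\Delta(\lambda)$, where $\Delta(\lambda)=Q_\lambda(s,1)-Q_\lambda(s,0)$. This explains convergence but gives no rate. The conclusion of [1] notes that the quantitative results then available did not cover asynchronous schemes of this kind. For smooth TTSA, the slow error has order $\sqrt{\beta_k}$ and its running average has order $1/\sqrt k$ [15]. One might expect the same of $\lambda_k$ and $\bar\lambda_k=k^{-1}\sum_{j\le k}\lambda_j$.

Lamouri, Baudry and Gast [12] showed how a kink can break this picture. In their example,

$$y_{k+1}=y_k-\beta\,(y_k-|x_k|),\tag{2}$$

the absolute value turns the fluctuations of the fast variable into a slow bias of order $\sqrt\alpha$. Their example was built to prove a lower bound. We show that its mechanism is present in WQL on a typical arm. By the definition of the index, the two arguments of the maximum at $s$ coincide at equilibrium. Once the fast variable is eliminated, WQL takes the form (2), up to noise and negligible terms.

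**Contributions.** Theorem 1 proves that $(\lambda_k-\lambda^*)/\sqrt{\alpha_k}$ converges almost surely to a constant $\ell$. It identifies $\ell$, says when it vanishes, and gives its sign. The result holds arm by arm, and assumes neither bounded iterates nor a monotone $\Delta$.

Theorem 2 concerns *pinned* WQL, in which $VQ(s)$ is replaced by $Q(s,0)$. This algorithm satisfies central limit theorems at the rates $\sqrt{\beta_k}$ and $1/\sqrt k$, with step-sizes that need no knowledge of the arm. Theorem 3 shows that the variance of its average is optimal among all estimators, including model-based ones.

**Outline.** Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat WQL and pinned WQL, and Section 6 works out two examples. Complete proofs are in the appendices.

## 2 Related Work

**Learning indices.** Almost sure convergence of WQL is studied in [1] for average reward and in [18] for discounted reward. Constant step-sizes are considered in [14], and a scheme with two Q-tables is proposed in [6]. For variants with function approximation, [22, 23] bound a weighted squared error by $O(k^{-2/3})$, up to approximation terms. These works give no matching lower bound or limit law.

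**Rates for TTSA.** Central limit theorems are known for linear [11] and smooth [15] dynamics, and the role of local linearity is examined in [8]. For contractive dynamics, Chandak [3] obtains a mean-squared error $O(\alpha_k)$. Chandak, Haque and Bambos [4] allow arbitrary norms and Markovian noise. With a noiseless slow update, as in (1), they obtain $O(\alpha_k)$, and $O(1/k)$ when both step-sizes are problem-dependent multiples of $1/k$. Their slow map must be a contraction, which for (1) would require $\Delta$ to be strictly decreasing everywhere.

**Kinks and bias.** Our starting point is [12]. We use its example (2), its Poisson decomposition of Markovian noise, and its idea of removing the fast variable by a linear change of coordinates, which comes from singular perturbation theory [9]. Sarkar and Aggarwal [19] prove related lower bounds for a scalar normal form, and remove the bias when the nonlinear remainder can be observed. For single-timescale Q-learning with a constant step-size, Zhang et al. [24] and Zhang and Xie [25] show that tied actions can produce a bias of order $\sqrt\alpha$.

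To our knowledge, none of these results determines whether the bias of the Q-values reaches the index, or gives an efficient model-free estimator of the index.

## 3 Assumptions

Each pair $z$ has an i.i.d. sequence of (reward, next state) samples, with bounded rewards of mean $r(z)$ and transition law $p(\cdot|z)$. The sequences are independent. The vector $I_k$ is $\mathcal F_k$-measurable, each sampled pair uses its next unread sample, and unread samples are independent of $\mathcal F_k$. Initial conditions are deterministic.

Let $\nu_k=\sum_{j\le k}I_j$ and $g_k(z)=(k/(\nu_k(z)\vee1))^\theta$, with $\theta\in[0,1]$. Our first assumption fixes the criterion.

**A.1.** *Either $\gamma\in(0,1)$ and $f=0$; or $\gamma=1$, $\theta=1$, $fQ$ is the mean of the entries of $Q$, and some state is reachable from every state under every stationary policy.*

The reachability condition is the one used in [1]. Taking $\theta=1$ equalizes the update rates of the pairs, as the local clocks of [1] do. With $Pv(z)=\sum_jp(j|z)v(j)$, define

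$$F(Q,\lambda)=r+\lambda\mathbf e+\gamma PVQ-(fQ)\mathbf 1-Q.$$

By Lemma 1, $F(\cdot,\lambda)$ has a unique zero $Q_\lambda$. Next, we ask that the index of $s$ be well defined and shared by no other state.

**A.2.** *The function $\Delta$ has exactly one zero $\lambda^*$, and $Q^*=Q_{\lambda^*}$ satisfies $Q^*(i,0)\ne Q^*(i,1)$ for all $i\neq s$.*

The sampling has to be Markovian only from some random time on.

**A.3.** *The vector $I_k$ is a function of an adapted process $\zeta_k$ with finite range. For some unichain kernel $K$, almost surely $\mathbb P(\zeta_{k+1}=\cdot\mid\mathcal F_k)=K(\zeta_k,\cdot)$ for all large $k$. The mean $\mu$ of $I_k$ under the stationary law of $K$ has positive entries.*

This covers synchronous updates and a single trajectory of an exploratory policy. For $\gamma<1$, Lemma 7 verifies it for the $\epsilon$-greedy rule driven by the current index estimates.

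**A.4.** *$\alpha_k=\alpha_1k^{-a}$ and $\beta_k=\beta_1k^{-b}$, with $\alpha_1,\beta_1>0$ and $1/2<a<b<1$.*

Thus $\theta=0$ is a global clock and $\theta=a$ is a local clock. The case $b=1$ is discussed in Section 4.2. We do not treat the choice $\beta_k\asymp1/(k\log k)$ used in the experiments of [1, 18]. With it, even the noiseless slow recursion forgets its initial condition only like a power of $1/\log k$.

**Notation.** Let $Dx=x(s,1)-x(s,0)$ and $q(z)=\gamma p(s|z)$. For a randomized policy $\pi$, put $V^\pi Q(j)=\sum_u\pi(u|j)Q(j,u)$ and $J_\pi=\gamma PV^\pi-I-\mathbf 1f$. For $u\in\{0,1\}$, let $\pi_u$ play $u$ in $s$ and be greedy for $Q^*$ elsewhere, and write $J_u=J_{\pi_u}$. Define

$$h_u=-J_u^{-1}\mathbf e,\qquad \kappa_u=-Dh_u,\qquad \rho=\frac1{\kappa_0}-\frac1{\kappa_1},\qquad w=-\frac1{\kappa_0}DJ_0^{-1}.$$

Lemma 2 shows that $-\kappa_0$ and $-\kappa_1$ are the right and left slopes of $\Delta$ at $\lambda^*$, and that $\kappa_0,\kappa_1>0$. They are marginal work measures in the sense of [16]. Finally, let $\sigma(z)^2$ be the variance of $R+\gamma VQ^*(S)$ for a sample $(R,S)$ at $z$, and set

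$$\sigma_*^2=\sum_z\frac{w(z)^2\sigma(z)^2}{\mu(z)},\qquad\Omega=\operatorname{diag}(\mu^{1-\theta}),\qquad\Sigma=\operatorname{diag}(\mu^{1-2\theta}\sigma^2).$$

## 4 The Bias Analysis of WQL

### 4.1 Main Result

The limit is described by a diffusion with a piecewise linear drift:

$$dX_t=\Omega H(X_t,y)\,dt+\Sigma^{1/2}dB_t,\qquad H(x,y)=J_0x+y\,\mathbf e+(Dx)^+q.\tag{3}$$

For each $y\in\mathbb R$ it has a unique invariant law. Write $\mathbb E_y$ for expectation under this law, and $m(y)=\mathbb E_y[DX]$.

We also need two return times. Start from the pair $z$, follow $\pi_0$ afterwards, and let $\tau\ge1$ be the first time at which the state is $s$. Put $T(z)=\mathbb E\sum_{t=0}^{\tau-1}\gamma^t$ and $T_u=T(s,u)$.

**Theorem 1.** *Assume A.1–A.4. The function $m$ has a unique zero $\ell$, and WQL satisfies, almost surely,*

$$\frac{\lambda_k-\lambda^*}{\sqrt{\alpha_k}}\to\ell,\qquad\frac{\bar\lambda_k-\lambda^*}{\sqrt{\alpha_k}}\to\frac{\ell}{1-a/2}.$$

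*Moreover,*

$$\ell=\frac12\Big(\frac1{\kappa_0}-\frac1{\kappa_1}\Big)\,\mathbb E_\ell|DX|,\tag{4}$$

*and the expectation is positive if $\sigma_*>0$. If $\gamma<1$, or if $s$ is reachable from every state under $\pi_0$, then $\kappa_0T_0=\kappa_1T_1$. In that case, when $\sigma_*>0$, the constant $\ell$ has the sign of $T_0-T_1$.*

*Proof Overview.* The drift has two linear pieces, so there is no single Jacobian to diagonalize. However, the same row vector $w$ eliminates the fast variable on both pieces: $wJ_u=-D/\kappa_u$ for $u=0,1$. Hence

$$wH(x,y)=-y-Dx/\kappa_0+\rho\,(Dx)^+.\tag{5}$$

In a steady state, $H$ has mean zero, and the slow update forces $Dx$ to have mean zero too. Identity (5) then leaves $y=\frac\rho2\mathbb E|Dx|$, as in (2).

Unlike in (2), the slow variable feeds back into the fast one, so this is an equation for $y$. A comparison argument shows that all slopes of $m$ lie between $-\kappa_0$ and $-\kappa_1$, which makes its solution unique and attracting. We pass from (1) to (3) by grouping iterations into blocks and coupling the noise with a Brownian motion. Appendix B has the details.

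### 4.2 Discussion and tightness

The condition $\sigma_*>0$ holds as soon as $\sigma(s,0)$ or $\sigma(s,1)$ is positive (Lemma 2). Under it there are two cases.

- If $\kappa_0\neq\kappa_1$, the error has exact order $\sqrt{\alpha_k}$ and eventually keeps one sign. In particular, $\sqrt k\,|\bar\lambda_k-\lambda^*|\to\infty$ almost surely. By Fatou's lemma, the mean-squared error of $\lambda_k$ is at least $(\ell^2-o(1))\alpha_k$.
- If $\kappa_0=\kappa_1$, the classical rates hold, by Theorem 2 below.

The constant $\ell$ does not depend on the slow step-size, so a wider separation of timescales does not reduce it. Nor does the choice $b=1$. For $\beta_k=\beta_1/k$ with $\beta_1$ large, Appendix B shows that the limit still exists, has the same sign, and is at least as large in absolute value.

The sign has a simple reading. The maximum at $s$ adds a fictitious reward to every visit to $s$, and this favours the action that returns to $s$ sooner.

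## 5 The Variance Analysis of Pinned WQL

Ordinary Q-learning does not know where its ties are. WQL does: the tie is at $s$, where both actions are optimal at equilibrium. *Pinned WQL* is (1) with

$$VQ(s)=Q(s,0),\qquad VQ(j)=\max_uQ(j,u)\quad(j\ne s).$$

### 5.1 Main Result

Let $\xi_k(z)$ be the centered version of $R_k(z)+\gamma VQ^*(S_k(z))$ when $I_k(z)=1$, and zero otherwise. Set $\psi_k=\sum_zw(z)\xi_k(z)/\mu(z)$.

**Theorem 2.** *Assume A.1–A.4. Pinned WQL converges almost surely to $(Q^*,\lambda^*)$, and*

$$\bar\lambda_k-\lambda^*=\frac1k\sum_{j\le k}\psi_j+o(k^{-1/2})\quad\text{almost surely}.$$

*Furthermore,*

$$\frac{\lambda_k-\lambda^*}{\sqrt{\beta_k}}\Rightarrow\mathcal N\Big(0,\frac{\kappa_0\sigma_*^2}2\Big),\qquad\sqrt k\,(\bar\lambda_k-\lambda^*)\Rightarrow\mathcal N(0,\sigma_*^2).$$

*The same conclusions hold for WQL when $\kappa_0=\kappa_1$.*

*Proof Overview.* Pinning changes $\Delta$ but preserves its sign, so global convergence is retained. Let $x_k=Q_k-Q^*$ and $y_k=\lambda_k-\lambda^*$. Identity (5) and a Poisson decomposition reduce WQL to

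$$y_{k+1}=y_k-\kappa_0\beta_k\big[\,y_k-\rho\,(Dx_k)^+-\psi_k+G_{k+1}-G_k+O(\alpha_k)\big],\tag{6}$$

with $G_k=O(k^{a/2}\log k)$. Pinning deletes the term $\rho(Dx_k)^+$. What remains is a scalar linear recursion, which we treat as in [11, 17]. See Appendix C.

### 5.2 Discussion and tightness

The variance $\sigma_*^2$ does not depend on the step-sizes or on $\theta$. To show that it is optimal, we perturb the arm. For small $t$, give a sample at $z$ the density $1+t\,w(z)\xi(z)/\mu(z)$ with respect to its original law, where $\xi(z)$ is its centered value as above. Keep the sampling rule fixed as a function of past observations. Let $\lambda^*(t)$ be the zero of the perturbed $\Delta$ near $\lambda^*$.

**Theorem 3.** *Assume A.1–A.3 and $\sigma_*>0$. Any estimators $\hat\lambda_k$ based on the first $k$ steps satisfy*

$$\lim_{M\to\infty}\liminf_{k\to\infty}\sup_{|t|\le M/\sqrt k}k\,\mathbb E^{(t)}\big(\hat\lambda_k-\lambda^*(t)\big)^2\ge\sigma_*^2.$$

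The proof is in Appendix D. Averaged pinned WQL is therefore asymptotically efficient for the given sampling rule, and it stores just one more number than WQL.

## 6 Illustrations

**Gittins indices.** Let $\gamma<1$, and let the passive action freeze the state and pay nothing. Indifference at $s$ implies $r(s,1)+\gamma PVQ_\lambda(s,1)=\lambda/(1-\gamma)$. The left side has slope at most $\gamma/(1-\gamma)$ in $\lambda$, so the zero of $\Delta$ is unique. Hence A.2 holds when no other state has the same index. Here $T_0=1$, while $T_1>1$ if $p(s|s,1)<1$. If also $\sigma(s,1)>0$, WQL almost surely *underestimates* the Gittins index from some time on, although the error comes from a maximum.

**The restart benchmark of [1, 18].** The states are $0,\dots,4$, and we take $\gamma=0.9$. Activation pays nothing and resets the arm to $0$. In state $i$, passivity pays $0.9^{i+1}$ and leads to $i^+=\min(i+1,4)$ with probability $0.9$, and otherwise to $0$. The indices are approximately $-0.9$, $-0.737$, $-0.537$, $-0.319$ and $-0.094$ [18]. We have

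$$\Delta(\lambda)=-\lambda-0.9^{s+1}+0.9\gamma\,\big(VQ_\lambda(0)-VQ_\lambda(s^+)\big).$$

At most one activation occurs before the arm reaches $0$, so the last difference has slope at most one. Thus $\Delta$ is strictly decreasing and A.2 holds. For $s\ge1$ we have $\lambda^*\ne-0.9^{s+1}$, so that difference is nonzero at $\lambda^*$ and $\sigma(s,0)>0$.

For $s=1,2,3$, we find $T_0=0.1T_1+0.9(1+\gamma T_1)>T_1$. For $s=4$, we find $T_0=0.1T_1+0.9<T_1$. So WQL eventually overestimates the indices of states $1,2,3$ and underestimates that of state $4$.

## 7 Conclusion

The tie that defines a Whittle index gives WQL a deterministic error of order $\sqrt{\alpha_k}$, which averaging does not remove. Fixing the action at the reference state removes this error and yields an efficient estimator.

Our results are asymptotic, and we have not tracked how long the transient lasts. We also leave open the case of states that share an index, and the verification of A.3 for $\epsilon$-greedy sampling under average reward.

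## References

[1] K. Avrachenkov, V. Borkar. Whittle index based Q-learning for restless bandits with average reward. *Automatica*, 2022.

[2] V. Borkar. Stochastic approximation with two time scales. *Systems Control Lett.*, 1997.

[3] S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. Preprint, 2025.

[4] S. Chandak, S. U. Haque, N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391.

[5] Z. Chen, Z. Chen, N. Si, S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.

[6] L. Gibson, P. Jacko, Y. Nazarathy. A novel implementation of Q-learning for the Whittle index. *VALUETOOLS*, 2021.

[7] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

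[8] Y. Han, X. Li, Z. Zhang. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. Preprint, 2024.

[9] P. Kokotović, H. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control*. SIAM, 1999.

[10] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 1976.

[11] V. Konda, J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.*, 2004.

[12] D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

[13] M. Ledoux. Isoperimetry and Gaussian analysis. *Lecture Notes in Math.* 1648, 1996.

[14] V. Mittal, R. Meshram, S. Prakash. Whittle index learning algorithms for restless bandits with constant stepsizes. arXiv:2409.04605.

[15] A. Mokkadem, M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.*, 2006.

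[16] J. Niño-Mora. Markovian restless bandits and index policies: a review. arXiv:2601.13045.

[17] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[18] F. Robledo Relaño, V. Borkar, U. Ayesta, K. Avrachenkov. Tabular and deep learning for the Whittle index. arXiv:2406.02057.

[19] D. Sarkar, V. Aggarwal. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488.

[20] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[21] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[22] G. Xiong, J. Li. Finite-time analysis of Whittle index based Q-learning for restless multi-armed bandits with neural network function approximation. *NeurIPS*, 2023.

[23] G. Xiong et al. Whittle index based Q-learning for wireless edge caching with linear function approximation. arXiv:2202.13187.

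[24] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.

[25] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## A Main notations

Products, powers and quotients of column vectors are entrywise. For random sequences, $O(\cdot)$ and $o(\cdot)$ hold almost surely, with constants that may be random.

**Drift.** In statements about both algorithms, $V$, $F$ and $h(y)=Q_{\lambda^*+y}-Q^*$ refer to the algorithm at hand. A difference of maxima is a convex combination of the coordinate differences. So, for some policy $\pi$ depending on $Q,Q'$,

$$F(Q,\lambda)-F(Q',\lambda')=J_\pi(Q-Q')+(\lambda-\lambda')\mathbf e.\tag{7}$$

Since $J_1=J_0+qD$, the map $H$ also satisfies (7), with $J_\pi=J_0+uqD$ and $u\in[0,1]$. By A.2, for $(x,y)$ near zero, $F(Q^*+x,\lambda^*+y)$ equals $H(x,y)$ for WQL and $J_0x+y\mathbf e$ for pinned WQL.

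**Noise.** Let $\chi_k(z,j)=I_k(z)(\mathbf 1\{S_k(z)=j\}-p(j|z))$ and $F_k=F(Q_k,\lambda_k)$. Both $\xi_k$ and $\chi_k$ are bounded martingale differences, and

$$x_{k+1}=x_k+\alpha_kg_k\big[I_kF_k+\xi_k+\gamma\chi_k(VQ_k-VQ^*)\big],\qquad y_{k+1}=y_k+\beta_kDx_k.\tag{8}$$

Under A.3, the Poisson equation $v(\zeta_k)-Kv(\zeta_k)=I_k-\mu$ has a solution $v$. Put $N_k=v(\zeta_{k+1})-\mathbb E[v(\zeta_{k+1})|\mathcal F_k]$. For all large $k$,

$$I_k-\mu=N_k+v(\zeta_k)-v(\zeta_{k+1}).\tag{9}$$

Azuma's inequality and the Borel–Cantelli lemma then give

$$\nu_k=k\mu+O(\sqrt k\log k),\qquad g_k=\mu^{-\theta}+O(k^{-1/2}\log k).\tag{10}$$

**Blocks.** Fix $a'\in(a/2+1/4,\,a)$, so that $a'>1/2$. Let $k_1=1$, $L_n=\lceil k_n^{a'}\rceil$ and $k_{n+1}=k_n+L_n$. Then $k_n\asymp n^{1/(1-a')}$. Block $n$ is $[k_n,k_{n+1})$. Put

$$\eta_n=L_n\alpha_{k_n},\quad\tau_n=L_n\beta_{k_n},\quad\varepsilon_n=\sqrt{\alpha_{k_n}},\quad t_n=\sum_{j<n}\eta_j,\quad\mathsf x_n=x_{k_n},\quad\mathsf y_n=y_{k_n}.$$

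The symbol $\delta_n$ stands for any quantity that is $O(n^{-\delta})$ for some deterministic $\delta>0$. It absorbs powers of $\log n$. By A.4, each of $\eta_n$, $\tau_n/\eta_n$ and $L_n/(k_n\tau_n)$ is $\delta_n$.

## B Proof of Theorem 1: Bias of WQL

Lemma 3 gives the uniqueness of $\ell$, formula (4) and the positivity claim. Lemma 2 gives $\kappa_0T_0=\kappa_1T_1$. It remains to prove convergence.

**Rescaling.** Let $\mathsf X_n=\mathsf x_n/\varepsilon_n$ and $\mathsf Y_n=\mathsf y_n/\varepsilon_n$. By Lemma 6, both are $O(\log n)$. So for large $n$ we may replace $F$ by $H$, which is positively homogeneous. Since $\varepsilon_n/\varepsilon_{n+1}=1+\tau_n\delta_n$, Lemma 4 gives

$$
\begin{aligned}
\mathsf X_{n+1}&=\mathsf X_n+\eta_n\big[\Omega H(\mathsf X_n,\mathsf Y_n)+\delta_n\big]+\Sigma^{1/2}(B_{t_{n+1}}-B_{t_n}),\\
\mathsf Y_{n+1}&=\mathsf Y_n+\tau_n\big[D\mathsf X_n+\delta_n\big].
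\end{aligned}\tag{11}
$$

**Averaging the diffusion.** Let $n'$ be the first index with $\bar t_n:=t_{n'}-t_n\ge\log^3n$. Let $X^y$ solve (3) from $X_0^y=0$, driven by the same $B$. We claim that

$$\sup_{|y|\le\log^2n}\Big|\frac1{\bar t_n}\int_{t_n}^{t_{n'}}DX_t^y\,dt-m(y)\Big|\to0\quad\text{almost surely}.\tag{12}$$

Shift $B$ by $\int_0^\cdot\phi$. By Lemma 1, $X_t^y$ moves by at most $C\int_0^te^{-c_0(t-u)}\|\phi_u\|\,du$. By the inequalities of Young and Cauchy–Schwarz, the time average in (12) moves by at most $C\bar t_n^{-1/2}\|\phi\|_{L^2}$.

A Wiener functional with Lipschitz constant $\Lambda$ under such shifts deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2\Lambda^2}$ [13]. For $x=(\log n)^{-1/2}$, this is at most $2e^{-(\log n)^2/C}$. The bound remains summable after a union over $y\in n^{-1}\mathbb Z$ with $|y|\le\log^2n$. Lemma 3(a) identifies the mean up to $o(1)$ and extends the estimate from the grid to all $y$. This proves (12).

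Because (12) is uniform in $y$, we may use it at the random value $y=\mathsf Y_n$. No adaptedness to $B$ is needed.

**Comparing with the iterates.** Take $y=\mathsf Y_n$ and $\bar\tau_n=\sum_{n\le j<n'}\tau_j$. Uniformly for $n\le j\le n'$, we have $k_j/k_n=1+\delta_n$. Hence $\bar\tau_n=\delta_n$ and $\mathsf Y_j=y+\delta_n$.

On this window $X_t^y=O(\log n)$, by Lemma 3(a). The oscillation of $B$ on $[t_j,t_{j+1}]$ is $O(\sqrt{\eta_j}\log j)$, so that of $X^y$ is $\delta_n$. Therefore $X^y_{t_j}$ also satisfies the first line of (11). By Lemma 1, $d_j=\|\mathsf X_j-X^y_{t_j}\|$ obeys

$$d_{j+1}\le(1-c_0\eta_j)d_j+\eta_j\delta_n.$$

Summing gives $c_0\sum_{n\le j<n'}\eta_jd_j\le d_n+\bar t_n\delta_n=o(\bar t_n)$. The ratio $\tau_j/\eta_j$ is constant on the window up to a factor $1+\delta_n$. So (11) and (12) yield

$$\mathsf Y_{n'}=\mathsf Y_n+\bar\tau_n\big(m(\mathsf Y_n)+o(1)\big).$$

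**Conclusion.** By Lemma 3(b),

$$|\mathsf Y_{n'}-\ell|\le\big(1-\min(\kappa_0,\kappa_1)\bar\tau_n\big)|\mathsf Y_n-\ell|+o(\bar\tau_n).$$

Iterate along $n,n',n'',\dots$. Since $\sum_j\tau_j=\infty$, this subsequence converges to $\ell$. The rescaled slow iterate moves by $o(1)$ within windows and, by Lemma 4(a), within blocks. Hence $y_k/\sqrt{\alpha_k}\to\ell$. The claim for $\bar\lambda_k$ follows from $\sum_{j\le k}j^{-a/2}\sim k^{1-a/2}/(1-a/2)$. ∎

**The case $b=1$.** Suppose $\beta_1\ge1/c_1$, with $c_1\le\min(\kappa_0,\kappa_1)$ from Lemma 2. Then $\frac a2L_n/k_n\le c_1\tau_n/2$, so the proof of Lemma 6 is unchanged. Rescaling adds $\frac a{2\beta_1}\mathsf Y_n$ inside the second bracket of (11). The argument above then gives convergence to the zero of $m(y)+\frac a{2\beta_1}y$. This function agrees with $m$ at $0$, and its slopes are negative, bounded away from zero, and less steep than those of $m$. Its zero therefore has the sign of $\ell$ and absolute value at least $|\ell|$.

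## C Proof of Theorem 2: Pinned WQL

Lemma 6 gives almost sure convergence, and shows that $x_k$, $y_k$ and $F_k$ are $O(\sqrt{\alpha_k}\log k)$.

**Reduction to a scalar recursion.** Let $\hat g_k=\Omega^{-1}g_k$. By (10), $\hat g_k=1/\mu+O(k^{-1/2}\log k)$. Rearranging (8),

$$
\begin{aligned}
F_k+\frac{\xi_k}\mu={}&\frac{\Omega^{-1}(x_{k+1}-x_k)}{\alpha_k}-\Big(\hat g_k-\frac1\mu\Big)I_kF_k\\
&-\Big[\Big(\hat g_k-\frac1\mu\Big)\xi_k+\gamma\hat g_k\chi_k(VQ_k-VQ^*)\Big]-\frac{(I_k-\mu)F_k}\mu.
\end{aligned}
$$

We bound the four terms on the right in order.

1. By summation by parts, the first has partial sums $O(k^{a/2}\log k)$.
2. The second is $O(k^{-(1+a)/2}\log^2k)=O(\alpha_k)$.
3. The third is a martingale difference with conditional variance $O(\alpha_k\log^2k)$. Since $\sum_kk^{-a}\alpha_k\log^2k<\infty$, martingale convergence and Kronecker's lemma show that its partial sums are $o(k^{a/2})$.
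4. By (9), for large $k$,
$$(I_k-\mu)F_k=N_kF_k+\big[v(\zeta_k)F_k-v(\zeta_{k+1})F_{k+1}\big]+v(\zeta_{k+1})(F_{k+1}-F_k).$$
The first part is handled as in item 3, the second telescopes, and the last is $O(\alpha_k)$.

Applying $w$ gives $wF_k+\psi_k=G_{k+1}-G_k+O(\alpha_k)$, with $G_k=O(k^{a/2}\log k)$. Together with (5) and $Dx_k=(y_{k+1}-y_k)/\beta_k$, this proves (6) for WQL.

For pinned WQL, $wF_k=-y_k-Dx_k/\kappa_0$ for large $k$, so (6) holds without the term in $\rho$. That term is also absent for WQL when $\kappa_0=\kappa_1$. From now on it is absent.

**The last iterate.** The sequence $\hat y_k=y_k+\kappa_0\beta_kG_k$ satisfies

$$\hat y_{k+1}=(1-\kappa_0\beta_k)\hat y_k+\kappa_0\beta_k\big[\psi_k+O(\alpha_k+k^{a/2-b}\log k)\big].$$

Unroll this from a large deterministic time $k_0$, and put $\varphi_{kj}=\kappa_0\beta_j\prod_{j<i<k}(1-\kappa_0\beta_i)$. Since $b<1$,

$$y_k=\sum_{k_0\le j<k}\varphi_{kj}\psi_j+O(\alpha_k+k^{a/2-b}\log k).$$

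The remainder is $o(\sqrt{\beta_k})$ because $b/2<a<b$. The weights are nondecreasing in $j$, are $O(\beta_k)$, and satisfy $\sum_j\varphi_{kj}^2\sim\kappa_0\beta_k/2$.

The conditional variance of $\psi_j$ is $\sum_zI_j(z)w(z)^2\sigma(z)^2/\mu(z)^2$. By (10) and summation by parts,

$$\sum_j\varphi_{kj}^2(I_j-\mu)=O(\beta_k^2\sqrt k\log k)=o(\beta_k).$$

The martingale central limit theorem [7, Corollary 3.1] now gives the first limit law. Azuma's inequality also gives $y_k=O(\sqrt{\beta_k}\log k)$.

**The average.** Divide (6) by $\kappa_0\beta_k$ and sum:

$$\sum_{j\le k}y_j=\sum_{j\le k}\psi_j-\sum_{j\le k}\frac{y_{j+1}-y_j}{\kappa_0\beta_j}+O(k^{a/2}\log k+k^{1-a}).$$

By summation by parts, the second sum on the right is $O(k^{b/2}\log k)$. All remainders are thus $o(\sqrt k)$, which proves the expansion. The second limit law follows from (10) and the martingale central limit theorem. ∎

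## D Proof of Theorem 3: Lower bound

For $(t,\lambda)$ near $(0,\lambda^*)$, the states other than $s$ keep their strict preferences. So $\lambda^*(t)$ and its Q-function solve

$$r_t+\lambda\mathbf e+(\gamma P_tV^{\pi_0}-I-\mathbf 1f)Q=0,\qquad DQ=0.$$

This linear system is nonsingular at $t=0$, because $J_0$ is invertible and $\kappa_0\neq0$. Differentiating at $t=0$ gives

$$w^\top\sigma^2/\mu+\dot\lambda\,\mathbf e+J_0\dot Q=0,\qquad D\dot Q=0,$$

where the first term is the vector with entries $w(z)\sigma(z)^2/\mu(z)$. Applying $w$ and using Lemma 2(b) gives $\dot\lambda=\sigma_*^2$.

The sampling rule cancels from the likelihood ratio. At $t=\vartheta/\sqrt k$, the log-likelihood ratio is

$$\sum_{j\le k}\sum_z\log\Big(1+\frac{\vartheta\,w(z)\xi_j(z)}{\sqrt k\,\mu(z)}\Big)=\frac\vartheta{\sqrt k}\sum_{j\le k}\psi_j-\frac{\vartheta^2\sigma_*^2}2+o(1),$$

by (10) and the law of large numbers. Since $k^{-1/2}\sum_{j\le k}\psi_j\Rightarrow\mathcal N(0,\sigma_*^2)$, the family is locally asymptotically normal with information $\sigma_*^2$.

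For such a family, the Hájek–Le Cam theorem [20, Theorem 3.11.5] bounds the local minimax quadratic risk from below by the squared derivative of the parameter divided by the information. Here that ratio is $\sigma_*^4/\sigma_*^2=\sigma_*^2$. ∎

## E Supporting Lemmas

The first lemma provides a single norm for all policies. A related use of laziness to obtain contraction under average reward appears in [5].

**Lemma 1.** *Under A.1, there are a norm and constants $c_0,\bar\eta>0$ such that $\|I+\eta\Omega J_\pi\|\le1-c_0\eta$ for all $\pi$ and all $\eta\in[0,\bar\eta]$. If $\gamma<1$, this holds in the sup norm, uniformly over diagonal $\Omega$ with entries in a compact subset of $(0,\infty)$.*

We use this norm throughout. The lemma has three consequences:

- the inverses $J_\pi^{-1}$ are uniformly bounded;
- by (7) and Banach's theorem, $F(\cdot,\lambda)$ has a unique zero;
- if $\dot x=\Omega J_{\pi_t}x+\phi_t$, then $\frac d{dt}\|x\|\le-c_0\|x\|+\|\phi_t\|$ almost everywhere.

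*Proof.* If $\gamma<1$ and $\eta$ is small, row $z$ of $I+\eta\Omega J_\pi$ is nonnegative and sums to $1-\eta\Omega_{zz}(1-\gamma)$.

Let $\gamma=1$, so that $\Omega=I$. Let $d=|\mathcal S|$, and let $i_0$ be the state in A.1. Put $\mathcal S_0=\{i_0\}$ and

$$\mathcal S_{l+1}=\mathcal S_l\cup\{i:p(\mathcal S_l|i,u)>0\text{ for both }u\}.$$

Then $\mathcal S_{d-1}=\mathcal S$, since otherwise some policy would have a closed set avoiding $i_0$.

Consider $d$ steps of the lazy chains $(I+PV^\pi)/2$, with arbitrary policies. From any pair, the chain can descend these sets to a pair $z$ with $p(i_0|z)>0$, wait there, and jump to $i_0$ at step $d$. This has probability at least $(p_{\min}/2)^d$, where $p_{\min}$ is the least positive transition probability. The action drawn at that last jump has the same law for every starting pair. So every such product contracts the span seminorm by the factor $1-(p_{\min}/2)^d$.

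The matrix $M_\pi=I+J_\pi/2$ agrees with the lazy chain modulo constant vectors, and $|fM_\pi x|\le|fx|/2+\operatorname{span}(x)$. Hence products of $n$ such matrices have norm at most $C\varrho^n$ for some $\varrho<1$. Define

$$\|x\|=\sup_{n\ge0}\ \sup_{\pi^1,\dots,\pi^n}\varrho^{-n}\|M_{\pi^1}\cdots M_{\pi^n}x\|_\infty.$$

Then $\|M_\pi\|\le\varrho$, and $I+\eta J_\pi=(1-2\eta)I+2\eta M_\pi$ gives the claim. ∎

**Lemma 2.** *Assume A.1 and A.2.*

*(a) We have $\kappa_0,\kappa_1>0$. For both algorithms, $h$ is Lipschitz and $c_1\le-Dh(y)/y\le C$ for all $y\ne0$, with $c_1>0$.*

*(b) We have $w\mathbf e=-1$, $w\mathbf 1=0$, $wq=\rho$ and $wJ_u=-D/\kappa_u$, so (5) holds. Also $w(s,1)=1/\kappa_0$ and $w(s,0)=-1/\kappa_1$.*

*(c) If $T$ is finite, then $\kappa_0T_0=\kappa_1T_1$.*

*Proof.* (a) Lipschitz continuity, and with it the upper bound, follows from (7) and Lemma 1.

Consider WQL. If $\pi$ is always passive or always active, then $-J_\pi^{-1}\mathbf e$ equals $\mathbf e$ plus a constant vector. Under such a policy, the advantage of activation in each state is a constant minus $\lambda$. These two policies are therefore optimal for very large and very negative $\lambda$, respectively, and $\Delta(\lambda)=-\lambda+O(1)$.

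By A.2, $\Delta$ is then positive to the left of $\lambda^*$ and negative to the right. Close to $\lambda^*$, the greedy policy is $\pi_0$ on the right and $\pi_1$ on the left. So $h(y)=yh_0$ for small $y>0$ and $h(y)=yh_1$ for small $y<0$, which gives $\kappa_0,\kappa_1>0$. The function $-Dh(y)/y$ is continuous and positive, with positive limits at $0^\pm$ and $\pm\infty$. This proves the lower bound.

Mark the pinned quantities with a tilde. Then $F(\tilde Q_\lambda,\lambda)=\tilde\Delta(\lambda)^+q$. By (7), $\|\tilde Q_\lambda-Q_\lambda\|\le C|\tilde\Delta(\lambda)|$, and so $|\Delta(\lambda)|\le C|\tilde\Delta(\lambda)|$. Also $\tilde\Delta(\lambda^*+y)=-\kappa_0y$ for small $y$. By continuity, $\tilde\Delta$ has the sign of $\Delta$ everywhere, and the lower bound carries over.

(b) The definitions give $wJ_0=-D/\kappa_0$ and $w\mathbf e=-1$. Since $J_0\mathbf 1$ is a nonzero multiple of $\mathbf 1$ and $D\mathbf 1=0$, we get $w\mathbf 1=0$.

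Next, $wJ_1=(wq-1/\kappa_0)D$. Applying this to $h_1$ gives $1=-\kappa_1(wq-1/\kappa_0)$. Hence $wq=\rho$ and $wJ_1=-D/\kappa_1$. The last two values are read from coordinate $(s,1-u)$ of $wJ_u$, since that column of $V^{\pi_u}$ vanishes.

(c) Conditioning on the first step gives $J_0T=T_0q-(1+fT)\mathbf 1$. Applying $w$ gives $(T_0-T_1)/\kappa_0=\rho T_0$, which is the claim. ∎

The next lemma controls the feedback of the slow variable on the diffusion. Let $\Gamma$ solve $d\Gamma=-\Gamma\,dt+\Sigma^{1/2}dB$ from $\Gamma_0=0$. Gaussian tail bounds give $\sup_{u\le t}\|\Gamma_u\|=O(\log t)$.

**Lemma 3.** *Let $X^y$ solve (3) from $0$.*

*(a) We have $\|X_t^y-X_t^{y'}\|\le C|y-y'|$ and $X_t^0=O(\log t)$. The invariant law exists and is unique, and $|\mathbb E\,DX_t^y-m(y)|\le C(1+|y|)e^{-c_0t}$.*

*(b) All difference quotients of $m$ lie between $-\kappa_0$ and $-\kappa_1$.*

*(c) The unique zero $\ell$ of $m$ satisfies (4), and $\mathbb E_\ell|DX|>0$ if $\sigma_*>0$.*

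*Proof.* (a) Apply the differential inequality after Lemma 1 to $X^y-X^{y'}$ and to $X^y-\Gamma$. This gives the first bound, and

$$\|X_t^y-\Gamma_t\|\le C|y|+C\int_0^te^{-c_0(t-u)}\|\Gamma_u\|\,du.$$

The logarithmic bound follows, as do second moments bounded by $C(1+y^2)$. An invariant law with the same moment bound therefore exists. Two solutions with the same $y$ and $B$ approach each other at rate $c_0$. This gives uniqueness, and exponential convergence for expectations of Lipschitz functions.

(b) Let $m_+(y)=\mathbb E_y(DX)^+$. Stationarity gives $\mathbb E_yH(X,y)=0$, so by (5),

$$m(y)=\kappa_0\big(-y+\rho\,m_+(y)\big).\tag{13}$$

If $q=0$, then $\rho=0$ and we are done. Otherwise, since $\kappa_0(1+\rho\kappa_1)=\kappa_1$, it suffices to show that the difference quotients of $m_+$ lie in $[-\kappa_1,0]$.

For $y>y'$, the process $Z=(X^y-X^{y'})/(y-y')$ solves

$$\dot Z=\Omega\big[(J_0+u_tqD)Z+\mathbf e\big],\qquad u_tDZ_t=\frac{(DX_t^y)^+-(DX_t^{y'})^+}{y-y'},$$

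with measurable $u_t\in[0,1]$. For $j\in\{0,1\}$, let $Z^j$ solve the same linear equation from $Z_0^j=h_j$, and put $\phi_t^j=u_tDZ_t^j$. By Lemma 1, $Z^j$ is bounded and $\|Z_t^j-Z_t\|\le Ce^{-c_0t}$. Hence $\mathbb E\phi_t^j$ converges to the difference quotient of $m_+$.

The process $E^j=Z^j-h_j$ starts at zero, and its equation can be written in two ways:

$$\dot E^j=\Omega\big[(J_0+u_tqD)E^j+(j-u_t)\kappa_jq\big]=\Omega\big[J_0E^j+(\phi_t^j+j\kappa_j)q\big].\tag{14}$$

Put $J'=J_0+\mathbf 1f$, which equals $J_0$ when $\gamma<1$. When $\gamma=1$, add $\mathbf 1\int_0^tfE^j_u\,du$ to $E_t^j$. As $\Omega=I$, $J'\mathbf 1=0$ and $D\mathbf 1=0$, this replaces $J_0$ by $J'$ in both forms of (14). In either case $E^j$ grows at most linearly.

The matrices $\Omega(J'+uqD)$ have nonnegative off-diagonal entries, so their flows preserve the nonnegative orthant. The first form of (14) therefore gives $E^0\le0\le E^1$. Taking Laplace transforms in the second form gives, for $\epsilon>0$,

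$$\int_0^\infty e^{-\epsilon t}E_t^j\,dt=(\epsilon I-\Omega J')^{-1}\Omega q\int_0^\infty e^{-\epsilon t}(\phi_t^j+j\kappa_j)\,dt.$$

The vector $(\epsilon I-\Omega J')^{-1}\Omega q$ is nonnegative and nonzero. Hence

$$\epsilon\int_0^\infty e^{-\epsilon t}\phi_t^0\,dt\le0,\qquad\epsilon\int_0^\infty e^{-\epsilon t}\phi_t^1\,dt\ge-\kappa_1.$$

Take expectations and let $\epsilon\to0$.

(c) By (b), the zero exists and is unique. Since $m(\ell)=0$, we have $m_+(\ell)=\frac12\mathbb E_\ell|DX|$, and (13) gives (4).

Suppose that this expectation vanishes. Then $\ell=0$, and by (5), $wH=0$ along the stationary solution. So $w\Omega^{-1}(X_t-X_0)$ is a Brownian motion with variance $\sigma_*^2t$. Stationarity forces $\sigma_*=0$. ∎

We now turn to the algorithm. Gaussian coupling over blocks is also used, in a different form, in [25].

**Lemma 4.** *Assume A.1, A.2 and A.4. For either algorithm, put $A_n=\varepsilon_n+\|\mathsf x_n\|+|\mathsf y_n|$. With sums over block $n$, put $\Omega_n=\eta_n^{-1}\operatorname{diag}\sum\alpha_kg_kI_k$ and $M_n=\sum\alpha_kg_k\xi_k$.*

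*(a) Suppose $\liminf\nu_k/k>0$ entrywise. Then $M_n=O(\alpha_{k_n}\sqrt{L_n}\log n)$, the iterates move by at most $\delta_nA_n$ within block $n$, and*

$$
\begin{aligned}
\mathsf x_{n+1}&=\mathsf x_n+\eta_n\big[\Omega_nF(Q^*+\mathsf x_n,\lambda^*+\mathsf y_n)+\delta_nA_n\big]+M_n,\\
\mathsf y_{n+1}&=\mathsf y_n+\tau_n\big[D\mathsf x_n+\delta_nA_n\big].
\end{aligned}
$$

*(b) Under A.3, $\Omega_n=\Omega+\delta_n$. On an enlarged probability space, there is a standard Brownian motion $B$ with*

$$M_n=\varepsilon_n\Sigma^{1/2}(B_{t_{n+1}}-B_{t_n})+\eta_n\varepsilon_n\delta_n.$$

*Proof.* (a) By Azuma's inequality and Borel–Cantelli, the partial sums of $\xi_j$ and $\chi_j$ within block $n$ are uniformly $O(\sqrt{L_n}\log n)$. The weights $\alpha_jg_j$ are $O(\alpha_{k_n})$ and change by a relative amount $O(1/k_n)$ per step. Summation by parts gives, for $k$ in the block,

$$\sum_{j=k_n}^k\alpha_jg_j\xi_j=\alpha_{k_n}g_{k_n}\sum_{j=k_n}^k\xi_j+O\big(\alpha_{k_n}L_n^{3/2}k_n^{-1}\log n\big)=O\big(\alpha_{k_n}\sqrt{L_n}\log n\big).\tag{15}$$

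The same holds for $\chi_j$. Since $\alpha_{k_n}\sqrt{L_n}=\varepsilon_n\sqrt{\eta_n}=\eta_n/\sqrt{L_n}$, the last bound is both $\varepsilon_n\delta_n$ and $\eta_n\delta_n$.

Apart from the term in $\xi_j$, the increments in (8) are $O(\alpha_{k_n})(\|x_j\|+|y_j|)$. Gronwall's inequality then bounds the motion within the block by $\delta_nA_n$.

Now sum (8) over the block, with the iterates frozen at time $k_n$. Freezing costs $\eta_n\delta_nA_n$ in the fast equation and $\tau_n\delta_nA_n$ in the slow one. The frozen term in $\chi$ is $\eta_n\delta_n\|\mathsf x_n\|$, and $\sum\beta_j=\tau_n(1+\delta_n)$. This gives the two recursions.

(b) The first claim follows from (10) and $a'>1/2$. From (10) and (15),

$$M_n=\alpha_{k_n}\mu^{-\theta}\sum_{k_n\le j<k_{n+1}}\xi_j+\eta_n\varepsilon_n\delta_n.$$

The Komlós–Major–Tusnády theorem [10] couples the partial sums of bounded, centered i.i.d. variables of variance $\sigma^2$ with $\sigma W(N)$, where $W$ is a standard Brownian motion, with almost sure error $O(\log N)$. Apply it to the sample sequence of each pair, with independent Brownian motions $W_z$. By (10) and Gaussian bounds on Brownian increments,

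$$\sum_{j<k}\xi_j(z)=\sigma(z)W_z(\nu_{k-1}(z))+O(\log k)=\sigma(z)W_z(\mu(z)k)+O(k^{1/4}\log^2k).$$

This error contributes $O(\alpha_{k_n}k_n^{1/4}\log^2n)$ to $M_n$, which is $\eta_n\varepsilon_n\delta_n$ because $a'>a/2+1/4$. Finally, for $0\le u\le L_n$, define

$$B_z(t_n+\alpha_{k_n}u)-B_z(t_n)=\sqrt{\alpha_{k_n}/\mu(z)}\,\big[W_z(\mu(z)(k_n+u))-W_z(\mu(z)k_n)\big].$$

The time change is deterministic, so $B$ is a standard Brownian motion. Substituting gives the claim. ∎

The following stability lemma is deterministic.

**Lemma 5.** *Suppose that, for large $n$,*

$$\tilde x_{n+1}=\tilde x_n+\eta_n\big[\Omega_nF(Q^*+\tilde x_n,\lambda^*+\tilde y_n)+\mathcal E_n\big],\qquad\tilde y_{n+1}=\tilde y_n+\tau_n\big[D\tilde x_n+\mathcal E_n'\big],$$

*where all $\Omega_n$ satisfy Lemma 1 with the same norm and constants. Suppose also that*

$$\|\mathcal E_n\|+|\mathcal E_n'|\le o(1)(\|\tilde x_n\|+|\tilde y_n|)+O(u_n),$$

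*where $u_n>0$ and $u_{n+1}\ge(1-c_1\tau_n/2)u_n$. Then $\|\tilde x_n\|+|\tilde y_n|=O(u_n)$.*

*Proof.* Put $d_n=\|\tilde x_n-h(\tilde y_n)\|$. Lemmas 1 and 2(a), with $\tau_n=o(\eta_n)$, give

$$
\begin{aligned}
d_{n+1}&\le(1-c_0\eta_n)d_n+\eta_n\big[o(1)(d_n+|\tilde y_n|)+Cu_n\big],\\
|\tilde y_{n+1}|&\le(1-c_1\tau_n)|\tilde y_n|+\tau_n\big[Cd_n+o(1)|\tilde y_n|+Cu_n\big].
\end{aligned}
$$

Let $\vartheta=c_1/(4C)$, and suppose that $d_n\le\vartheta\Lambda u_n$ and $|\tilde y_n|\le\Lambda u_n$. For all sufficiently large $\Lambda$, and all $n$ beyond some $n_0$ independent of $\Lambda$, we get

$$d_{n+1}\le\vartheta\Lambda u_n(1-c_0\eta_n/2),\qquad|\tilde y_{n+1}|\le\Lambda u_n(1-c_1\tau_n/2).$$

So both bounds hold at $n+1$. Choose $\Lambda$ large enough that they hold at $n_0$. ∎

**Lemma 6.** *Under A.1–A.4, both algorithms satisfy $\|x_k\|+|y_k|=O(\sqrt{\alpha_k}\log k)$.*

*Proof.* We subtract an averaged noise, as in [3]. Put $\tilde x_n=\mathsf x_n-\varepsilon_n\Gamma_{t_n}$, $\tilde y_n=\mathsf y_n$ and $u_n=\varepsilon_n\log n$. Then

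$$\varepsilon_{n+1}\Gamma_{t_{n+1}}-\varepsilon_n\Gamma_{t_n}=\varepsilon_n\Sigma^{1/2}(B_{t_{n+1}}-B_{t_n})+O(\eta_nu_n).$$

By Lemma 4 and the Lipschitz continuity of $F$, the recursions of Lemma 5 hold with $\Omega$ in place of $\Omega_n$. For large $n$,

$$u_{n+1}/u_n\ge1-\tfrac a2L_n/k_n\ge1-c_1\tau_n/2.$$

Lemma 5 gives the bound at the times $k_n$, and Lemma 4(a) extends it to all $k$. ∎

The last lemma shows that the results apply to on-policy learning.

**Lemma 7.** *Let $\gamma<1$ and assume A.4. Consider $N$ communicating arms, and run either algorithm for every state of every arm. Suppose that all states satisfy A.2 and that all indices are distinct. At each step, with probability $\epsilon>0$, activate a uniformly random set of $M$ arms, where $0<M<N$. Otherwise activate the $M$ arms whose current states have the largest estimates. If the joint chain under this rule with the exact indices is unichain, then A.3 holds for each arm.*

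*Proof.* Whatever the past, each pair of a given arm is sampled within $|\mathcal S|$ steps with probability bounded below. By Azuma's inequality, each pair is sampled at least a fixed fraction of the time in every late block.

So Lemma 4(a) applies, and the entries of $\Omega_n$ eventually stay in a compact subset of $(0,\infty)$. Moreover, $M_n/\eta_n$ and $\varepsilon_n$ are $O(k_n^{-1/4})$. Lemma 5, with $u_n=k_n^{-1/4}$, shows that all estimates converge to the indices.

The estimates are therefore correctly ordered from some time on. From then on, the vector $\zeta_k$ of all states and actions follows the kernel of the rule with exact indices. The sampling bound above gives $\mu>0$. ∎
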